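\documentclass[11pt,leqno]{article}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\vp}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\K}{\mathbb K}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cl}[1]{\mathcal{#1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{The exact norm of the Bri\"et--Vidick random tensor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $g,g'$ be independent $N\times N\times N$ arrays of i.i.d.\ standard Gaussian variables, both real or both complex, and let
$\cl T=\sum g_{ijk}\,g'_{i'j'k'}\,e_{ii'}\otimes e_{jj'}\otimes e_{kk'}$.
This tensor underlies the Bri\"et--Vidick violation of tripartite Bell inequalities. Pisier bounded its expected injective norm by $CN(\log N)^{3/2}$ and asked whether the logarithm can be removed. We determine the norm exactly. For large $N$, with probability at least $1-e^{-cN}$, we have $\|\cl T\|_\vee=\|g\|_\vee\|g'\|_\vee$, the norms being taken over the field of the entries. Consequently $\E\|\cl T\|_\vee=(\kappa+o(1))N$, where $\kappa=8.2369\ldots$ is three times the square of the ground state energy of the spherical $3$-spin model. As an application, the ratio of the minimal to the injective norm on $\ell_1^n\otimes\ell_1^n\otimes\ell_1^n$ can be as large as $(\kappa^{-1}-o(1))n^{1/4}$.
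\end{abstract}

\section{An exact identity and Bell violations}

Refining an argument of Bri\"et and Vidick \cite{BV}, Pisier \cite[Theorem 1.1]{Pi} showed that the left side of \eqref{main} below is $O((\log N)^{3/2})$ with large probability. He listed the removal of the logarithm as an open problem. We show that the trivial lower bound, obtained from the coefficients $a_{ii'}=x_ix'_{i'}$, is the exact value.

Throughout, $\K$ is $\R$ or $\C$, and complex Gaussian variables are rotation invariant. We write $\|\cdot\|_\vee$ for the injective norm on a tensor product of three Hilbert spaces over $\K$. For matrices, $\|\cdot\|_1$, $\|\cdot\|_2$, $\|\cdot\|_\infty$ are the trace, Hilbert--Schmidt and operator norms.

\begin{thm}\label{thm1}
Let $Y_1,\dots,Y_N,Y'_1,\dots,Y'_N$ be independent $N\times N$ matrices with i.i.d.\ centered $\K$-valued Gaussian entries of variance $1/N$. There are constants $c>0$ and $N_0$ such that for $N\ge N_0$, with probability at least $1-e^{-cN}$,
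\begin{equation}\label{main}
\sup_{\|a\|_2\le1}\Big\|\sum_{i,i'=1}^N a_{ii'}Y_i\otimes Y'_{i'}\Big\|_\infty
=\sup_{\|x\|_2\le1}\Big\|\sum_{i=1}^N x_iY_i\Big\|_\infty\ \sup_{\|x'\|_2\le1}\Big\|\sum_{i=1}^N x'_iY'_i\Big\|_\infty ,
\end{equation}
where the coefficients lie in $\K$, and every maximizing matrix $a$ has rank one.

In terms of $g_{ijk}=Y_i(j,k)$, $g'_{ijk}=Y'_i(j,k)$ and
$$\cl T=\sum g_{ijk}\,g'_{i'j'k'}\,e_{ii'}\otimes e_{jj'}\otimes e_{kk'}\in\ell_2^{N^2}\otimes\ell_2^{N^2}\otimes\ell_2^{N^2},$$
the identity \eqref{main} reads $\|\cl T\|_\vee=\|g\|_\vee\|g'\|_\vee$. Moreover
$$\lim_{N\to\infty}\E\|\cl T\|_\vee=\kappa:=(y+2)^2/y=8.2369\ldots,$$
where $y$ is the root larger than $2$ of $3\log y=y+1-2/y$.
\end{thm}

We keep the variance $1/N$ from now on, so the tensor of the abstract and of \cite{Pi} is $N\cl T$. An event holds \emph{with overwhelming probability} (w.o.p.) if its probability is at least $1-e^{-cN}$ for all large $N$, where $c>0$ may depend on the parameters fixed beforehand.

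\begin{rem}
The injective norm of $3$-tensors is not multiplicative in general \cite{WH}. Weak forms of multiplicativity are proved in \cite{Mo,EM}, but here they lose a power of $N$. Independence is assumed in the tensor formulation and in the proof of \cite[Theorem 1.1]{Pi}, and it cannot be dropped. Indeed, if $Y'_i=\overline{Y_i}$, the choice $a=N^{-1/2}I$ gives a norm at least $(1-o(1))\sqrt N$. This is the phenomenon exploited in \cite{HW}.
\end{rem}

\begin{rem}
The constant $\kappa$ comes from the following result on a single tensor:
\begin{equation}\label{single}
\lim_{N\to\infty}\E\|g\|_\vee=\sqrt3\,E_0(3)=\sqrt\kappa .
\end{equation}
Here $E_0(3)\approx1.657$ is the ground state energy of the spherical $3$-spin model. Its defining equation \cite[Lemma 2.7]{DM} becomes the one in Theorem \ref{thm1} on putting $3E_0(3)^2=(y+2)^2/y$. For $\K=\R$, the upper bound in \eqref{single} is due to Dartois and McKenna \cite[Theorem 1.1]{DM} and the lower bound to Bates and Sohn \cite[Corollary 2.11]{BS}. We deduce the complex case in \S\ref{sec3}.

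Since $2.81<y<3$, we have $8.233<\kappa<9$. By Gaussian concentration, w.o.p.
\begin{equation}\label{P}
\|g\|_\vee\le3,\qquad\|g'\|_\vee\le3,\qquad P:=\|g\|_\vee\|g'\|_\vee\ge8.23 .
\end{equation}
\end{rem}

\begin{rem}
For $N\times N$ matrices $R_1,R_2,R_3$ put
$$Z(R_1,R_2,R_3)=g^T(R_1\otimes R_2\otimes R_3)g'.$$
Then $\Lambda:=\|\cl T\|_\vee$ is the maximum of $|Z|$ over $\|R_m\|_2\le1$, and clearly $\Lambda\ge P$.

An \emph{$n$-frame} is an $N\times n$ matrix with orthonormal columns. Three $n$-frames $(x_i),(y_j),(z_k)$ define an \emph{$n$-core} $\gamma_{ijk}=g(x_i,y_j,z_k)$ of $g$, where $g$ is viewed as a trilinear form. Let $(r_i),(s_j),(t_k)$ be the singular values of $R_1,R_2,R_3$ in non-increasing order. The singular vectors define $N$-cores $\gamma,\gamma'$ of $g,g'$ such that
\begin{equation}\label{svd}
Z(R_1,R_2,R_3)=\sum\nolimits_e c_e\gamma_e\gamma'_e,\qquad c_e=r_is_jt_k\quad\text{for } e=(i,j,k).
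\end{equation}
By Cauchy--Schwarz, for all $i,j$,
\begin{equation}\label{line}
\sum\nolimits_k|\gamma_{ijk}\gamma'_{ijk}|\le P,
\end{equation}
and the same holds in the two other directions.
\end{rem}

\begin{rem}\label{nets}
The set of $n$-frames has an $\eta$-net for $\|\cdot\|_\infty$ with at most $(3/\eta)^{2nN}$ elements, and its convex hull is the unit ball of that norm. Consider a function of at most six matrices which is a seminorm in each of them. Its supremum over frames is then at most $(1-6\eta)^{-1}$ times its maximum over the nets. Also, by the singular value decomposition, any set of matrices of rank at most $n$ in the unit ball of $\|\cdot\|_2$ contains a $\delta$-net for $\|\cdot\|_2$ with at most $\exp(C_\delta nN)$ elements.
\end{rem}

\begin{proof}[Proof of Theorem \ref{thm1}]
We study a maximizing triple. We show that it is close to a triple of bounded rank, then that its first singular values dominate, and finally that the other singular values vanish. This rests on four claims, which are proved in the later sections.

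Let $\cl K_n$ be the set of sums $\gamma^1+\gamma^2+\gamma^3$ in $(\K^n)^{\otimes3}$ such that each $\gamma^m$ is a contraction when viewed as an $n\times n^2$ matrix with rows labelled by the $m$-th index.

\medskip\noindent{\bf Claim A.} {\it Fix $n$ and $\delta>0$. W.o.p.\ all the $n$-cores of $g$ and of $g'$ lie in $(1+\delta)\cl K_n$.}

\medskip\noindent{\bf Claim B.} {\it There are absolute constants $C_0,\vp_0>0$ such that w.o.p.\ $\Lambda\le C_0$, and $|Z(D_1,D_2,D_3)|\le5.44$ whenever $\|D_m\|_2\le1$ and $\|D_m\|_\infty\le\vp_0$ for $m=1,2,3$.}

\medskip For two triples $F,D$ of matrices, let
$$Z_2(F;D)=Z(F_1,D_2,D_3)+Z(D_1,F_2,D_3)+Z(D_1,D_2,F_3).$$

\noindent{\bf Claim C.} {\it Fix $n$ and $\delta>0$. There is $\vp(n,\delta)>0$ such that w.o.p.\ $|Z_2(F;D)|\le1+\sqrt2+\delta$ whenever ${\rm rk}\,F_m\le n$, $\|F_m\|_2\le1$, $\sum\|D_m\|_2^2\le1$ and $\|D_m\|_\infty\le\vp(n,\delta)$.}

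\medskip The last claim is deterministic. Let $r,s,t$ be non-increasing sequences in $[0,1]^N$ with $r_1=s_1=t_1=1$, and let $c_e=r_is_jt_k$. Let $\tau_1,\tau_2,\tau_3$ be the $\ell_2$-norms of $(r_i)_{i\ge2}$, $(s_j)_{j\ge2}$, $(t_k)_{k\ge2}$. Put
$$u=\sum\tau_m^2,\qquad v=\sum_{l<m}\tau_l^2\tau_m^2,\qquad\Pi=\prod(1+\tau_m^2)\ge1+u+v.$$
The \emph{axes} are the sets $L_1=\{(i,1,1)\}$, $L_2=\{(1,j,1)\}$ and $L_3=\{(1,1,k)\}$.

\medskip\noindent{\bf Claim D.} {\it Let $n\le N$.

{\rm(i)} If $u\ge0.64$, then $\sum_{e\in[n]^3}c_e|\gamma_e|^2\le8.225\sqrt\Pi$ for all $\gamma\in\cl K_n$.

{\rm(ii)} If $0<u\le0.64$, there are weights $c'_e\ge0$ and numbers $\omega_m\ge0$ such that
$$c\le c'+\sum\omega_m1_{L_m},\qquad\sum\omega_m=1-2u/3,$$
with the following two properties. First, $c'_e=0$ if $e$ is on an axis and $c_e\le\sqrt u/8$. Second, for $\gamma\in\cl K_n$ and any box $J=J_1\times J_2\times J_3\subset[n]^3$ containing $(1,1,1)$,
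$$\sum\nolimits_{e\in J}c'_e|\gamma_e|^2\le6u+\tfrac{55}{18}u_J+\tfrac5{18}v,$$
where $u_J$ is defined like $u$ but using only the indices in $J_1,J_2,J_3$.}

\medskip Fix a small absolute constant $\delta>0$. The constants implicit in $O(\cdot)$ do not depend on it. Given $\vp_1\in(0,1]$, define
$$n_p=\lceil\vp_p^{-2}\rceil+1,\qquad\vp_{p+1}=\delta\min\{1/n_p,\ \vp_0,\ \vp(n_p,\delta)\},\qquad1\le p\le\lceil3/\delta^2\rceil.$$
We will use two such sequences, both deterministic. We work on the event where \eqref{P} and Claims A, B, C hold for all the $n_p$ concerned. This event has overwhelming probability.

Take any three matrices in the unit ball of $\|\cdot\|_2$. For some $p$, the squares of their singular values in $(\vp_{p+1},\vp_p]$ add up to at most $\delta^2$. We then \emph{split} the $m$-th matrix, up to an error of norm at most $\delta$, as $F_m+D_m$. The part $F_m$ carries the singular values $>\vp_p$, so its rank is less than $n_p$. The part $D_m$ carries those $\le\vp_{p+1}$. Put $\beta_m=\|D_m\|_2$. For any matrices $B_m$ of rank at most $n_p$ with $\|B_m\|_2\le\alpha\le1$, we have
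\begin{align}
|Z(B_1,B_2,D_3)|&\le9\|B_1\|_1\|B_2\|_1\|D_3\|_\infty\le9\delta,\label{a}\\
|Z_2(B;D)|&\le(1+\sqrt2)\,\alpha\sum\beta_m^2+O(\delta),\label{b}\\
|Z(D_1,D_2,D_3)|&\le5.44\,\beta_1\beta_2\beta_3+O(\delta).\label{c}
\end{align}
Indeed, \eqref{a} and its two analogues follow from \eqref{svd} and \eqref{line}. The bounds \eqref{b} and \eqref{c} follow from Claims C and B by normalizing, provided the norms by which we divide the $D_m$ are at least $\delta$. Otherwise they follow from $\Lambda\le C_0$.

Now let $\|R_m\|_2=1$ and $Z(R_1,R_2,R_3)=\Lambda$. Define $u,v,\Pi$ from the singular values of the matrices $R_m/\|R_m\|_\infty$. We will show that $u=0$.

\medskip$\bullet$ \emph{The small singular values carry little mass.} Split $R_1,R_2,R_3$, starting from $\vp_1=1$. By maximality, $Z(X,R_2,R_3)=\Lambda\tr(XR_1^*)$ for every $X$. Thus $Z(D_1,R_2,R_3)=\Lambda\beta_1^2$, and likewise in the other two variables. Adding these three equalities and using \eqref{a}, we get
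$$\Lambda\sum\beta_m^2\le2|Z_2(F;D)|+3|Z(D_1,D_2,D_3)|+O(\delta).$$
Let $b=\min\beta_m$. Then $\|F_m\|_2\le\sqrt{1-b^2}$. Since $\beta_m\le1$, we also have $\beta_1\beta_2\beta_3\le\frac b{2+b^2}\sum\beta_m^2$. The function $b/(2+b^2)$ is concave on $[0,1]$, so it lies below its tangent $\frac{12}{121}+\frac{63}{242}b$ at $b=2/3$. Therefore
$$2(1+\sqrt2)\sqrt{1-b^2}+\frac{16.32\,b}{2+b^2}\le1.62+\sqrt{4.83^2+4.25^2}<8.06 .$$
Since $\Lambda\ge8.23$, the bounds \eqref{b} and \eqref{c} give $\sum\beta_m^2=O(\delta)$. Let $\vp_*$ be the last term of the sequence $(\vp_p)$ just used. We have shown in particular that
\begin{equation}\label{small}
\text{the part of $R_m$ with singular values $\le\vp_*$ has $\|\cdot\|_2$-norm $O(\sqrt\delta)$.}
\end{equation}

$\bullet$ \emph{We have $u<0.64$.} Suppose not. We apply \eqref{svd} to $F_1,F_2,F_3$ and use $2|\gamma_e\gamma'_e|\le|\gamma_e|^2+|\gamma'_e|^2$. Note that $\prod\|R_m\|_\infty=\Pi^{-1/2}$. Claims A and D(i) give
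$$8.23\le\Lambda\le|Z(F_1,F_2,F_3)|+O(\sqrt\delta)\le8.225(1+\delta)^2+O(\sqrt\delta),$$
which is false for small $\delta$.

\medskip$\bullet$ \emph{We have $u=0$.} Suppose that $0<u<0.64$. Since $u$ may be arbitrarily small, all errors must now be proportional to $u$. Write
$$R_m/\|R_m\|_\infty=H_m+\sqrt u\,Q_m,$$
where $H_m$ is the first term of the singular value decomposition. Then $\sum\|Q_m\|_2^2=1$. Split $Q_1,Q_2,Q_3$, starting from $\vp_1=\min\{1/8,\vp_*\}$. From here on $p,F_m,D_m,\beta_m$ refer to this second splitting. Since $\|R_m\|_\infty\ge(1+u)^{-1/2}$, \eqref{small} gives $\sqrt u\,\beta_m=O(\sqrt\delta)$.

Expand
$$\Lambda\sqrt\Pi=Z(H_1+\sqrt uQ_1,\ H_2+\sqrt uQ_2,\ H_3+\sqrt uQ_3).$$
We leave the terms of degree $0$ and $1$ in $Q$ unchanged, and replace $Q$ by $F$ in the others. In degree $2$, this costs at most $u\big((1+\sqrt2)\sum\beta_m^2+O(\delta)\big)$, by \eqref{a} and \eqref{b}. In degree $3$, it costs $O(u^{3/2}(\max\beta_m+\delta))=O(u\sqrt\delta)$, because $\Lambda\le C_0$.

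What remains is the sum of $c_e\gamma_e\gamma'_e$, with $c$ as in Claim D, over the union of the three axes and a box $J\subset[n_p]^3$. Here $J_m$ consists of $1$ and the indices that occur in $F_m$, so that $u_J+u\sum\beta_m^2\le u$. Since $\vp_p\le1/8$, the weight $c'$ of Claim D(ii) vanishes on the part of the axes outside $J$. We use \eqref{line} for the weights $\omega_m1_{L_m}$, and Claims A and D(ii) for $c'$. As $1+\sqrt2<55/18$ and $v\le u$, we find
$$P\sqrt\Pi\le\Lambda\sqrt\Pi\le(1-\tfrac23u)P+(6+\tfrac{55}{18})u+\tfrac5{18}v+O(u\sqrt\delta).$$
On the other hand,
$$\sqrt\Pi\ge\sqrt{1+u}+v/3\ge1+\frac u{1+\sqrt{1.64}}+v/3\ge1+0.4384u+v/3.$$
With $P\ge8.23$, these two inequalities yield
$$9.09\,u\le9.06\,u+O(u\sqrt\delta).$$
This is impossible for small $\delta$.

\medskip Thus each $R_m$ has rank one, and $\Lambda=|\gamma_{111}\gamma'_{111}|\le P$. This proves \eqref{main} and the assertion on maximizers. Finally, we always have $P\le\Lambda\le\|g\|_2\|g'\|_2$, and the last variable has $L_2$-norm $N^2$. Hence $\E\Lambda-\E P\to0$, and $\E P\to\kappa$ by \eqref{single}.
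\end{proof}

We turn to Bell inequalities. For $t=\sum t_{ijk}e_i\otimes e_j\otimes e_k$ in $\ell_1^n\otimes\ell_1^n\otimes\ell_1^n$ over $\C$, let $\|t\|_{\min}$ be the supremum of $\|\sum t_{ijk}u_i\otimes v_j\otimes w_k\|_\infty$ over all unitary matrices $u_i,v_j,w_k$. Let $\|t\|_\vee$ be the same supremum over $1\times1$ unitaries, and put $C_3(n)=\sup_{t\ne0}\|t\|_{\min}/\|t\|_\vee$. The unboundedness of $C_3(n)$ was discovered in \cite{PG}. The lower bound $cn^{1/4}(\log n)^{-5/2}$ is in \cite{BV}, and $cn^{1/4}(\log n)^{-3/2}$ is in \cite{Pi}.

\begin{thm}
$\displaystyle\liminf_{n\to\infty}n^{-1/4}C_3(n)\ge1/\kappa$.
\end{thm}

\begin{proof}
We use the reduction of \cite{BV,Pi}, with $\K=\C$ and $N=\lfloor\sqrt n\rfloor$. Let $(u_i)_{i\le N^2}$ be an orthogonal basis of $M_N$ made of unitaries, and put $t_{ijk}=N^{-3}Z(\bar u_i,\bar u_j,\bar u_k)$. Then $\sum t_{ijk}u_i\otimes u_j\otimes u_k=gg'^T$. Hence $\|t\|_{\min}\ge\|g\|_2\|g'\|_2$, which is $(1+o(1))N^2$ in probability. For unimodular $x_i$ we have $\|\sum x_i\bar u_i\|_2=N^{3/2}$, so $\|t\|_\vee\le N^{3/2}\Lambda$. It remains to note that $\Lambda\to\kappa$ in probability.
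\end{proof}

\begin{rem}
The same tensor shows that the reordering map $J$ of \cite[\S2]{Pi}, for three factors and all dimensions equal to $N$, has norm at least $(\kappa^{-1}-o(1))N^2$. The upper bound given there is $N^2$.
\end{rem}

\section{Two weighted inequalities}

We prove Claim D. Write $\gamma=\gamma^1+\gamma^2+\gamma^3$ as in the definition of $\cl K_n$. We only use that each $n\times n^2$ matrix $(|\gamma^m_e|^2)$ has all its row and column sums at most $1$.

\begin{proof}[Proof of Claim D(i)]
Cauchy--Schwarz with the weights $r_i,s_j,t_k$ gives
\begin{equation}\label{cs}
r_is_jt_k|\gamma_e|^2\le\big(r_is_jt_k+r_i^2(s_j+t_k)\big)|\gamma^1_e|^2+\text{two symmetric terms}.
\end{equation}
Recall that if $B\ge0$ has row and column sums at most $1$ and $x,y\ge0$, then $\sum B_{il}x_iy_l\le\sum x_i^*y_i^*$, where $^*$ denotes the non-increasing rearrangement.

Assume first that $u\ge16/9$. Apply \eqref{cs} to the three sequences normalized in $\ell_2$. Their first terms $a_m=(1+\tau_m^2)^{-1/2}$ satisfy $a_1a_2a_3\le(1+u)^{-1/2}\le3/5$. We obtain
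$$\Pi^{-1/2}\sum c_e|\gamma_e|^2\le3+2(a_1+a_2+a_3)\le3+2(2+a_1a_2a_3)\le8.2 .$$

Assume now that $0.64\le u\le16/9$, and apply \eqref{cs} to $r,s,t$ themselves. For $(j,k)\ne(1,1)$ we have $s_j+t_k\le1+\max\{\tau_2,\tau_3\}$. So the terms containing $\gamma^1$ add up to at most
$$1+\tau_1(\tau_2^2+\tau_3^2+\tau_2^2\tau_3^2)^{1/2}+2+\tau_1^2(1+\max\{\tau_2,\tau_3\}).$$
We add the three expressions of this type. Since $9\tau_1^2\tau_2^2\tau_3^2\le uv$, the terms with a square root contribute at most $\sqrt{(6+u)v}$, by Cauchy--Schwarz. For the cubic terms, suppose that $\tau_1$ is the largest $\tau_m$ and put $\sigma^2=\tau_2^2+\tau_3^2$. They contribute at most $\tau_1\sigma(\tau_1+\sigma)\le u^{3/2}/\sqrt2$. Thus, by Cauchy--Schwarz again,
$$\sum c_e|\gamma_e|^2\le9+u+\frac{u^{3/2}}{\sqrt2}+\sqrt{(6+u)v}\le\sqrt{f(u)(1+u+v)},$$
where
$$f(u)=\frac{(9+u+u^{3/2}/\sqrt2)^2}{1+u}+6+u .$$
The square of a positive convex function divided by a positive affine function is convex, so $f$ is convex. Finally $f(0.64)<67.65$ and $f(16/9)<64$, while $8.225^2>67.65$.
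\end{proof}

\begin{proof}[Proof of Claim D(ii)]
Let $q(y)=(24y-3-7y^2)/20$. On $[0,1]$ we have
\begin{equation}\label{q}
q(y)\le5y^2/(2+5y^2),
\end{equation}
because
$$100y^2-20q(y)(2+5y^2)=(y-0.3)^2(35y^2-99y+66.45)+0.78y+0.0195>0 .$$
The function $\omega(y)=\sqrt u\,y-uq(y)$ is positive and increasing on $[0,1]$, since $\sqrt u\ge1.2u$. The numbers $y_m=\tau_m/\sqrt u$ satisfy $\sum y_m^2=1$. Hence, for $u\le0.64$,
$$\sum\omega(y_m)+\tfrac23u\le\sqrt3(\sqrt u-1.2u)+0.8u+\tfrac23u\le\sqrt{3u}-0.61u<1 .$$
We may therefore choose $\omega_m\ge\omega(y_m)$ with $\sum\omega_m=1-2u/3$. Put $c'_{111}=2u/3$, put $c'_e=(c_e-\omega_m)_+$ at the other points of $L_m$, and put $c'_e=c_e$ off the axes. Then $c\le c'+\sum\omega_m1_{L_m}$. If $e\in L_m\setminus\{(1,1,1)\}$ and $c_e=\sqrt u\,y$, then $y\le y_m$, and so
\begin{equation}\label{axis}
c'_e\le u\,q(y)_+ .
\end{equation}
This vanishes for $y\le1/8$, which is the first property.

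For the second, we assign a price to each row and each column of $\gamma^1$. Row $1$ costs $2u$, and row $i\ge2$ costs $\frac52r_i^2$. Column $(1,1)$ costs $0$, and any other column $(j,k)$ costs $\frac5{18}s_j^2t_k^2$. Let $\pi_1(e)$ be the sum of the prices of the row and the column of $e$. Define $\pi_2,\pi_3$ symmetrically. Then
$$\sum_{e\in J}\sum_m\pi_m(e)|\gamma^m_e|^2\le6u+\tfrac52u_J+\tfrac5{18}(2u_J+v),$$
which is the announced bound. By Cauchy--Schwarz, it remains to check that $c'_e\sum_m\pi_m(e)^{-1}\le1$ whenever $c'_e>0$. This is clear for $e=(1,1,1)$. Up to symmetry there are three other cases, in which $i,j,k\ge2$ and we write $r,s,t$ for $r_i,s_j,t_k$.

$\bullet$ Let $e=(i,1,1)$ and $r=\sqrt u\,y$. Then $\sum\pi_m^{-1}\le\frac2{5r^2}+\frac1u=\frac{2+5y^2}{5uy^2}$, and we conclude by \eqref{q} and \eqref{axis}.

$\bullet$ Let $e=(1,j,k)$. Then $st/\pi_1\le st/(2u)\le1/4$, and
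$$\frac{st}{\pi_2}+\frac{st}{\pi_3}=\frac{36st(s^2+t^2)}{9(s^2+t^2)^2+64s^2t^2}\le\frac34 .$$

$\bullet$ Let $e=(i,j,k)$, with $r\ge s\ge t$ say. Put $\chi(x)=18x/(45+5x^2)\le\min\{3/5,\,2x/5\}$. Then
$$rst\sum\pi_m^{-1}=\chi(st/r)+\chi(rt/s)+\chi(rs/t)\le\tfrac25(t+r)+\tfrac35\le1,$$
because $(r+t)^2\le\frac32(r^2+2t^2)\le\frac32u<1$.
\end{proof}

\section{A Chevet inequality for frames}\label{sec3}

For $n=1$ and $\K=\R$, Claim A follows from the Sudakov--Fernique inequality, as in Chevet's classical argument. For general frames the increments compare well only when the matrices of scalar products are self-adjoint. We reduce to that case by the Ghirlanda--Guerra perturbation of spin glass theory, in the form presented in \cite[Chapter 3]{Pa}. Its use to symmetrize overlap matrices goes back to Panchenko \cite{Pa2}, and it serves in \cite{MG} to prove an asymptotic matrix Gordon inequality. We give a direct proof of what we need.

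In this section $n$ is fixed and the constants may depend on it. For triples of $n$-frames $\sigma=(U_m)$ and $\sigma'=(U'_m)$, put
$$A_m=U_m'^*U_m,\qquad\varphi(\sigma,\sigma')=\sum\nolimits_m\|A_m-A_m^*\|_2^2\in[0,12n].$$

\begin{lem}\label{sf}
Let $\cl S_N$ be a set of $e^{O(N)}$ triples of $n$-frames. Let $X,Y$ be real centered Gaussian processes on $\cl S_N$, with variances $O(1)$, such that
$$\E(X_\sigma-X_{\sigma'})^2\le\E(Y_\sigma-Y_{\sigma'})^2+O\big(\varphi(\sigma,\sigma')^{1/2}\big).$$
Then $\E\max X\le\E\max Y+o(\sqrt N)$.
\end{lem}

\begin{proof}
Fix $\vp\in(0,1)$ and $\beta>0$.

$\bullet$ \emph{There is $k\ge3$, independent of $N$, such that no $k$ triples satisfy $\varphi>\vp$ pairwise.} Fix $j$. By Ramsey's theorem, a long enough sequence of triples contains a subsequence of length $2j$ on which each $A_m(\sigma^l,\sigma^{l'})$, $l<l'$, is constant up to $1/j$. Fix $m$ and call this constant $A$. Let $V,V'$ be the averages of the $m$-th frames over the first and the last $j$ terms. Up to errors $O(1/j)$, we have $V'^*V=A$ and $V^*V=V'^*V'=(A+A^*)/2$. Hence $\|V-V'\|_2^2=O(1/j)$, and $A=V^*V+O(j^{-1/2})$ is almost self-adjoint. So $\varphi\le\vp$ on the subsequence if $j$ is large.

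\medskip$\bullet$ \emph{The perturbation.} Choose $2\vp=b_2>b_3>\dots>b_k=\vp$. For $2\le j<k$, let $\psi_j:[0,\infty)\to[0,1]$ be continuous, equal to $1$ on $[0,b_{j+1}]$ and to $0$ on $[b_j,\infty)$. Let $q_j$ be a polynomial within $\zeta=\vp^{k-1}/(2k^2)$ of $\psi_j$ on $[0,12n]$.

The kernel $q_j(\varphi)$ is a polynomial in real scalar products of unit vectors. So it has the form $\xi_\sigma\cdot\xi'_{\sigma'}$, for real vectors whose norms are bounded independently of $N$. It is also symmetric, and hence it equals $K^+-K^-$ with $K^\pm=\frac14(\xi_\sigma\pm\xi'_\sigma)\cdot(\xi_{\sigma'}\pm\xi'_{\sigma'})$. Since $\varphi(\sigma,\sigma)=0$, adding the same nonnegative diagonal matrix to $K^+$ and $K^-$ makes both diagonals constant.

Let $K_1,\dots,K_d$ be all the kernels so obtained. Let $h_1,\dots,h_d$ be centered Gaussian processes with these covariances, and take $X,Y,h_1,\dots,h_d$ independent. For $t\in[0,1]$, $x\in[0,3]^d$ and $s=N^{3/8}$, put
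$$H=\beta\sqrt N(\sqrt t\,X+\sqrt{1-t}\,Y)+s\sum x_ih_i,\qquad\Phi=\log\sum\nolimits_\sigma e^{H(\sigma)}.$$
Let $\langle\cdot\rangle$ denote the average over independent samples $\sigma^1,\sigma^2,\dots$ from the probability $e^{H-\Phi}$. Put $\Delta_i=s^{-1}\E\langle|h_i-\E\langle h_i\rangle|\rangle$ and $\Delta=\sum\Delta_i$. We check that
\begin{equation}\label{delta}
\int_{[1,2]^d}\Delta\,dx\to0\qquad\text{uniformly in }t.
\end{equation}
Let primes denote derivatives in $x_i$. We have $\Phi'=s\langle h_i\rangle$ and $\Phi''=s^2\langle(h_i-\langle h_i\rangle)^2\rangle$. Gaussian integration by parts gives $\E\Phi'=O(s^2)$. Hence
$$\int_1^2\E\langle(h_i-\langle h_i\rangle)^2\rangle\,dx_i=O(1).$$
Next, ${\rm Var}\,\Phi=O(N)$ by the Gaussian Poincar\'e inequality. Comparing the derivatives of the convex functions $\Phi$ and $\E\Phi$ with their difference quotients, we get for $0<y\le1$
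$$\E|\Phi'-\E\Phi'|\le\E\Phi'(x_i+y)-\E\Phi'(x_i-y)+O(\sqrt N/y).$$
The integral of the right side over $[1,2]$ is $O(s^2y+\sqrt N/y)$. With $y=N^{-1/8}$, we obtain $\int_1^2\Delta_i\,dx_i=O(N^{-1/8})$, which proves \eqref{delta}.

\medskip$\bullet$ \emph{The overlaps are almost self-adjoint.} Let $x\in[1,2]^d$, and let $f=f(\sigma^1,\dots,\sigma^j)$ take values in $[0,1]$. Integrating by parts in $\E\langle f\,(h_i(\sigma^1)-\E\langle h_i\rangle)\rangle$, we get
\begin{equation}\label{gg}
\Big|\,j\,\E\langle fK_i(\sigma^1,\sigma^{j+1})\rangle-\E\langle f\rangle\,\E\langle K_i(\sigma^1,\sigma^2)\rangle-\sum_{l=2}^j\E\langle fK_i(\sigma^1,\sigma^l)\rangle\Big|\le\Delta_i .
\end{equation}
The same therefore holds with $\psi_j(\varphi)$ in place of $K_i$, and with $\Delta+2k\zeta$ on the right.

Let $f_j$ be the indicator of the event that $\sigma^1,\dots,\sigma^j$ satisfy $\varphi>b_j$ pairwise, and let $p_j=\E\langle f_j\rangle$. We have
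$$f_{j+1}\ge f_j\Big(1-\sum\nolimits_{l\le j}\psi_j(\varphi(\sigma^l,\sigma^{j+1}))\Big).$$
Moreover $f_j\psi_j(\varphi(\sigma^1,\sigma^l))=0$ for $2\le l\le j$, and $\psi_j(\varphi(\sigma^1,\sigma^2))\le1-f_2$. So \eqref{gg} and symmetry give $p_{j+1}\ge p_2p_j-\Delta-2k\zeta$. But $p_k=0$ by the first step. It follows that $p_2^{k-1}\le k\Delta+\vp^{k-1}$. By \eqref{delta},
$$\int_{[1,2]^d}\E\langle\varphi(\sigma^1,\sigma^2)^{1/2}\rangle\,dx\le C\sqrt\vp+o(1)$$
uniformly in $t$, with $C$ independent of $\vp$ and $\beta$.

\medskip$\bullet$ \emph{Interpolation.} Another integration by parts gives
$$\partial_t\E\Phi=\tfrac14\beta^2N\,\E\langle d_X^2(\sigma^1,\sigma^2)-d_Y^2(\sigma^1,\sigma^2)\rangle,$$
where $d_X,d_Y$ are the $L_2$-increments of $X,Y$. By Jensen's inequality, deleting the $h_i$ changes $\E\Phi$ by $O(s^2)=o(N)$. Integrating in $t$ and $x$, we find
$$\limsup N^{-1/2}(\E\max X-\E\max Y)\le C/\beta+C\beta\sqrt\vp,$$
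where the first term accounts for $\log|\cl S_N|$. Let $\vp\to0$ and then $\beta\to\infty$.
\end{proof}

From now on $\nu=\dim_\R\K\in\{1,2\}$.

\begin{proof}[Proof of Claim A]
For $c\in(\K^n)^{\otimes3}$, let $c_{(m)}$ be the associated $n\times n^2$ matrix with rows labelled by the $m$-th index. For the pairing $\re\sum c_e\gamma_e$, the support function of $\cl K_n$ is $\sum_m\|c_{(m)}\|_1$. The convex body $\cl K_n$ can be approximated by an intersection of finitely many half-spaces. By Gaussian concentration, it is thus enough to show that for each fixed $c$,
\begin{equation}\label{chevet}
\limsup_{N\to\infty}\ \E\sup_\gamma\ \re\sum c_e\gamma_e\le\sum\|c_{(m)}\|_1,
\end{equation}
where $\gamma$ runs over the $n$-cores of $g$.

Let $G_m$ be independent $N\times n^2$ Gaussian matrices with entries of variance $1/N$. Put
$$X_\sigma=\sqrt{\nu N}\,\re\, g^T(U_1\otimes U_2\otimes U_3)c,\qquad Y_\sigma=\sqrt{\nu N}\sum\re\tr(G_m^TU_mc_{(m)}).$$
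Letting $A_m$ act on the $m$-th factor of $(\K^n)^{\otimes3}$, we have
$$d_Y^2-d_X^2=2\re\,c^*(2-A_1-A_2-A_3+A_1A_2A_3)c .$$
Replacing each $A_m$ by its self-adjoint part changes this by $O(\varphi^{1/2})$. The result is nonnegative, because the self-adjoint parts are commuting contractions and $2-x-y-z+xyz\ge0$ on $[-1,1]^3$. So Lemma \ref{sf} applies on the $\eta$-nets of Remark \ref{nets}. By the singular value decomposition of $c_{(m)}$,
$$\E\sup Y\le\sqrt{\nu N}\sum\E\|c_{(m)}G_m^T\|_1\le\sqrt{\nu N}\sum\|c_{(m)}\|_1 .$$
Since $X$ is trilinear, $\sup X\le(1-3\eta)^{-1}\max_{\rm net}X$. Letting $\eta\to0$ gives \eqref{chevet}.
\end{proof}

\begin{rem}
We can now prove \eqref{single} for $\K=\C$. Take $n=1$ and identify $\C^N$ with $\R^{2N}$. Let $\tilde g$ be the real tensor in dimension $2N$, with entries of variance $1/(2N)$. The processes $\sqrt{2N}\re g(x,y,z)$ and $\sqrt{2N}\,\tilde g(x,y,z)$ have covariances $\re(A_1A_2A_3)$ and $\prod\re A_m$, which differ by $O(\varphi^{1/2})$. Applying Lemma \ref{sf} on nets, in both directions, we get $\E\|g\|_\vee-\E\|\tilde g\|_\vee\to0$.
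\end{rem}

\section{Matrices with small singular values}

It remains to prove Claims B and C. We take $N$ so large that $\E\|g\|_\vee\le3$, and all the estimates below are understood on the event \eqref{P}.

\begin{lem}\label{conc}
Let $\cl M$ be a set of $N^3\times N^3$ matrices such that $\|Mh\|_2$ and $\|M^Th\|_2$ are at most $\ell\|h\|_\vee$ for all $M\in\cl M$ and all tensors $h$. Let $f=\sup_{M\in\cl M}|g^TMg'|$. Then for $x>0$
$$\mathbb P\{f>\E f+\ell x,\ \|g'\|_\vee\le3\}\le2e^{-Nx^2/72}.$$
\end{lem}

\begin{proof}
If $\|g'\|_\vee\le3$, then $f$ is $3\ell$-Lipschitz in $g$. Its mean over $g$ is Lipschitz in $g'$, with constant $\ell\,\E\|g\|_\vee\le3\ell$. Apply Gaussian concentration twice, with deviation $\ell x/2$.
\end{proof}

The basic example is
\begin{equation}\label{M}
M=\sum\nolimits_{i,j\le n}d_{ij}\,(x_ix_i'^T)\otimes(y_jy_j'^T)\otimes T,
\end{equation}
where $(x_i),(x'_i),(y_j),(y'_j)$ are $n$-frames. Here $Mh=\sum d_{ij}\,x_i\otimes y_j\otimes Th(x'_i,y'_j,\cdot)$, so we may take $\ell=\|d\|_2\|T\|_\infty$.

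\begin{rem}
We record two consequences of the nets in Remark \ref{nets}. First, fix $n\le N$ and weights $w$ on $[n]^3$. For fixed frames, the $\gamma_e,\gamma'_e$ are independent Gaussian variables of variance $1/N$. Bernstein's inequality and a union bound show that, outside an event of probability $e^{-N}$, all the $n$-cores satisfy
\begin{equation}\label{bern}
\Big|\sum w_e\gamma_e\gamma'_e\Big|\le C\big(n\max|w_e|+\sqrt{n/N}\,\|w\|_2\big).
\end{equation}
This is the type of estimate used in \cite{BV,Pi}.

Second, fix $d$ and $b,\theta,\delta>0$. For $M$ as in \eqref{M}, $g^TMg'$ is the pairing of $T$ with $\sum d_{ij}\,g(x_i,y_j,\cdot)\otimes g'(x'_i,y'_j,\cdot)$. For fixed frames, the mean square Hilbert--Schmidt norm of this matrix is $\|d\|_2^2$. Apply Lemma \ref{conc} with $x=C_\delta\sqrt n$, and take a union bound over fine enough nets. Outside an event of probability $e^{-N}$, we get for all frames
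\begin{equation}\label{window}
|g^TMg'|\le\|d\|_2\big((1+\delta)b+C_\delta\theta\sqrt n\big)\qquad\text{if }\|T\|_2\le b,\ \|T\|_\infty\le\theta .
\end{equation}
\end{rem}

\begin{proof}[Proof of Claim B]
Let $\|R_m\|_2\le1$ and fix $\delta>0$. Round each singular value down to a power of $1-\delta$, and replace it by $0$ if the result is at most $\delta/\sqrt N$. This moves each matrix by at most $2\delta$, and hence $Z$ by at most $6\delta\Lambda$.

There are $e^{o(N)}$ possible triples $(r,s,t)$ of rounded sequences. For each one we will use \eqref{bern} and \eqref{window} only $O(N)$ times, with data that depend only on $(r,s,t)$. So w.o.p.\ all these estimates hold together. We use \eqref{svd} for the rounded matrices. Put $m_e=\min\{r_i,s_j,t_k\}$, and let $n(\theta)$ be the total number of terms $>\theta$ in the three sequences. Then $\int_0^\infty2\theta\,n(\theta)\,d\theta\le3$.

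\medskip$\bullet$ \emph{The order of magnitude.} If $m_e=t_k$ and $c_e>\lambda m_e^2$, then $c_e\le r_i^2s_j^2/\lambda$. So \eqref{line} gives
\begin{equation}\label{unbal}
\sum\nolimits_{c_e>\lambda m_e^2}c_e|\gamma_e\gamma'_e|\le27/\lambda .
\end{equation}
Next let $\cl E$ be a set of triples, determined by $(r,s,t)$, on which $c_e\le\lambda m_e^2$ and $m_e>\theta$. Write
$$c\,1_{\cl E}=\int_0^\infty2x\,w^x\,dx,\qquad w^x_e=c_em_e^{-2}\,1_{\{e\in\cl E,\ m_e>x\}}.$$
The weight $w^x$ is bounded by $\lambda$ and is supported on indices at most $n(x)$. When $m_e=t_k$ we have $w^x_e\le r_is_j/\theta$, and similarly in the two other cases. Therefore $\|w^x\|_2^2\le n(x)/\theta^2$. As $x$ varies, $w^x$ takes at most $3N+1$ values. Integrating \eqref{bern}, we obtain
\begin{equation}\label{bal}
\Big|\sum\nolimits_{\cl E}c_e\gamma_e\gamma'_e\Big|\le C\Big(\lambda+\frac1{\theta\sqrt N}\Big)\int_0^\infty2x\,n(x)\,dx\le3C\Big(\lambda+\frac1{\theta\sqrt N}\Big).
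\end{equation}
Take $\delta=1/12$, $\lambda=1$ and $\theta=\delta/\sqrt N$. Then \eqref{unbal} and \eqref{bal} give $\Lambda\le\Lambda/2+O(1)$. This proves that $\Lambda\le C_0$.

\medskip For the second assertion, we take $\delta$ small, then $L$ large in terms of $\delta$, and we put $\vp_0=L^{-5}$. Assume that $\|R_m\|_\infty\le\vp_0$. It is enough to bound $\re Z$, and the rounding now costs $O(\delta)$. Call a singular value \emph{heavy} if it exceeds $L^2/\sqrt N$, and \emph{light} otherwise. Accordingly, write the rounded matrices as $h_m+l_m$.

\medskip$\bullet$ \emph{Triples with at least two heavy values.} Let $\theta_p=L^{2p}/\sqrt N$ for $p\ge0$, and $\theta_{-1}=0$. For $p\ge0$, put
$$I_p=\{(i,j):\ r_i,s_j\text{ heavy},\ \theta_{p-1}<r_is_j\le\theta_p\},\qquad K_p=\{k:\ \theta_{p-1}/L<t_k\le L\theta_p\}.$$
Each $k$ lies in at most two of the sets $K_p$. On $I_p$ we have $r_i,s_j>L^2\theta_p$. This is the definition of heaviness if $p=0$, and it follows from $r_i,s_j\le L^{-5}$ if $p\ge1$.

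Let $d^p$ be the restriction of $(r_is_j)$ to $I_p$, and let $b_p^2=\sum_{K_p}t_k^2$. By \eqref{window}, the contribution of $\cl E_3=\bigcup_pI_p\times K_p$ to \eqref{svd} has modulus at most
$$\sum_p\|d^p\|_2\Big((1+\delta)b_p+C_\delta L\theta_p\sqrt{n(L^2\theta_p)}\Big)\le(1+\delta)\sqrt2\,\|h_1\|_2\|h_2\|_2+\sqrt6\,C_\delta/L .$$
Here we used Cauchy--Schwarz, $\sum b_p^2\le2$, and $\sum_p(L^2\theta_p)^2n(L^2\theta_p)\le6$.

Define $\cl E_1,\cl E_2$ symmetrically. The three sets are disjoint, since $t_k<\min\{r_i,s_j\}$ on $\cl E_3$. Consider a triple outside them which has two heavy values and $c_e>0$, with $m_e=t_k$ say. Then $(i,j)\in I_p$ and $k\notin K_p$ for some $p$. If $t_k\le\theta_{p-1}/L$, then $c_e>Lm_e^2$. If $t_k>L\theta_p$, then $c_e\le m_e^2/L$ and $m_e>L/\sqrt N$. By \eqref{unbal} and \eqref{bal}, all these triples contribute $O(1/L)$. So the triples with at least two heavy values contribute at most
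\begin{equation}\label{heavy}
\sqrt2\sum\|h_m\|_2^2+O(\delta).
\end{equation}

$\bullet$ \emph{Triples with at least two light values.} Their contribution is $g^TM(l)g'$, where
$$M(w)=w_1\otimes w_2\otimes w_3+h_1\otimes w_2\otimes w_3+w_1\otimes h_2\otimes w_3+w_1\otimes w_2\otimes h_3 .$$
We use Gaussian smoothing and the entropy inequality. This is the PAC-Bayesian method, which is applied to injective norms in \cite{AA}.

The matrices $h_m$ have rank at most $N/L^4$. At a cost $O(\delta)$, we replace $(h_m)$ by a point of a fixed $\delta$-net with at most $\exp(C_\delta N^2/L^4)\le e^{\delta N^2}$ elements, keeping $\|h_m\|_\infty\le L^{-5}$. After this change, $|\tr h_m^*l_m|\le\delta$ and $\|h_m\|_2^2+\|l_m\|_2^2\le1+O(\delta)$.

On the set $\Omega=\{w:\ \max\|w_m\|_\infty\le2L^2/\sqrt N\}$ we have $N\|M(w)\|_\infty\le13/L$ for large $N$. If $\sigma_i$ are the singular values of $M(w)$, it follows that
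$$\E\exp\big(\nu N^2\,2^{-1/2}\re g^TM(w)g'\big)=\prod\big(1-\tfrac12N^2\sigma_i^2\big)^{-\nu/2}\le\exp\big(\nu N^2\,\tfrac{1+\delta}4\|M(w)\|_2^2\big).$$
Put $\Psi(w)=2^{-1/2}\re g^TM(w)g'-\frac{1+\delta}4\|M(w)\|_2^2$. Let $\mu$ be the law of a triple $\xi$ of independent Gaussian matrices with entries of variance $1/(2N^2)$. By Markov's inequality, w.o.p.\ we have
$$\int_\Omega e^{\nu N^2\Psi}d\mu\le e^{2\delta N^2}$$
at every point of the net.

Let $\mu'$ be the law of $l+\xi$ conditioned on $\max\|\xi_m\|_\infty\le2/\sqrt N$. This condition is symmetric in each $\xi_m$ and has probability $1-o(1)$. So $\mu'$ is a product measure on $\Omega$ with mean $l$, and its relative entropy with respect to $\mu$ is $\nu N^2\sum\|l_m\|_2^2+o(1)$. Jensen's inequality gives
$$\int\Psi\,d\mu'\le\sum\|l_m\|_2^2+O(\delta).$$
By independence, $\int M(w)\,d\mu'=M(l)$, and
$$\int\|M(w)\|_2^2\,d\mu'\le\prod_m\big(\|h_m\|_2^2+\|l_m\|_2^2+\tfrac12+O(\delta)\big)\le\tfrac{27}8+O(\delta).$$
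Hence
\begin{equation}\label{light}
\re g^TM(l)g'\le\sqrt2\Big(\sum\|l_m\|_2^2+\tfrac{27}{32}\Big)+O(\delta).
\end{equation}

Adding \eqref{heavy} and \eqref{light}, we get $\re Z\le\sqrt2\,(3+\frac{27}{32})+O(\delta)$. Since $\sqrt2\,(3+\frac{27}{32})<5.436$, the claim follows.
\end{proof}

\begin{proof}[Proof of Claim C]
It suffices to obtain the bound with $O(\delta)$ in place of $\delta$. Since $\Lambda\le C_0$, we may restrict $F$ to a $\delta$-net with $\exp(C_\delta nN)$ elements. Fix $F$ in this net. By the invariance of the laws of $g$ and $g'$, we may assume that $F_m$ is diagonal, with entries $f_{m,1},\dots,f_{m,n}\ge0$ followed by zeros.

Let $\|D_m\|_\infty\le\vp$. Setting the first $n$ rows and columns of $D_m$ to zero moves it by at most $2\vp\sqrt n$, which is at most $\delta$ for small $\vp$. Let $f$ be the supremum of $|Z_2(F;D)|$ over the admissible $D$ in which these rows and columns vanish. By \eqref{M}, Lemma \ref{conc} applies with $\ell=3\vp$. Thus $f\le\E f+\delta$ outside an event of probability $2\exp(-N\delta^2/(648\vp^2))$. For small $\vp=\vp(n,\delta)$, this allows a union bound over the net. So it remains to prove that
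\begin{equation}\label{mean}
\E f\le1+\sqrt2+o(1),\qquad\text{uniformly in }F.
\end{equation}

For $a\le n$, consider the slices
$$G_{1,a}=(g_{ajk})_{j,k>n},\qquad G_{2,a}=(g_{iak})_{k,i>n},\qquad G_{3,a}=(g_{ija})_{i,j>n},$$
and the similar slices $G'_{m,a}$ of $g'$. These $6n$ matrices are independent. For $p=(m,a)$, let $A_p=f_p\,G'_p\otimes e_{m+1,m+2}$, where $e_{m+1,m+2}$ is a $3\times3$ matrix unit with indices taken modulo $3$. If we view $D$ as a vector of norm at most $1$, then
$$Z_2(F;D)=\tfrac12D^TXD,\qquad X=\sum\nolimits_p\big(G_p\otimes A_p+G_p^T\otimes A_p^T\big).$$
Thus $f\le\frac12\|X\|_\infty$.

Put $\sigma^2=\|\sum(A_pA_p^*+A_p^T\bar A_p)\|_\infty$. This matrix is block diagonal, and $\sum_af_{m,a}^2\le1$. By convexity, $\sigma$ is at most the largest norm of the $(N-n)\times2(N-n)$ Gaussian matrices $[\,G'_p\ \ G'^T_{p'}\,]$ with $p\ne p'$. The number of these matrices is bounded, and their norms tend to $1+\sqrt2$ in $L_1$, by the classical limit theorem for the norm of a rectangular Gaussian matrix. So $\E\sigma\le1+\sqrt2+o(1)$, and \eqref{mean} will follow from
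\begin{equation}\label{ht}
\E_g\|X\|_\infty\le(2+o(1))\,\sigma .
\end{equation}

We prove \eqref{ht} by the moment comparison of Haagerup and Thorbj{\o}rnsen \cite{HT} and Buchholz \cite{Bu}; compare also \cite[\S3]{Pi}. We may assume that the $G_p$ are real. Indeed, in the complex case we separate their real and imaginary parts. This replaces $A_p$ by the two coefficients $A_p/\sqrt2$ and $iA_p/\sqrt2$, and does not change $\sigma$. Write
$$X=\sum\nolimits_{p,\pm}G_p^\pm\otimes B_p^\pm,\qquad G_p^\pm=(G_p\pm G_p^T)/\sqrt2,\qquad B_p^\pm=(A_p\pm A_p^T)/\sqrt2 .$$
The $G_p^\pm$ are independent. We have $A_p\bar A_p=0$ and $(B_p^\pm)^T=\pm B_p^\pm$. Hence, for each sign, both $\sum_pB_p^\pm B_p^{\pm*}$ and $\sum_pB_p^{\pm*}B_p^\pm$ have norm $\sigma^2/2$.

By Wick's formula, $\E_g\tr(XX^*)^q$ is a sum over the pairings $\pi$ of $[2q]$ and over the $2^q$ ways to give a sign to each pair. Each term is the product of a Gaussian weight and of the trace of
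$$W=\sum B_{p_1}B_{p_2}^*\cdots B_{p_{2q-1}}B_{p_{2q}}^*,$$
where the signs are the chosen ones and the indices agree on each pair of $\pi$.

We have $\|W\|_\infty\le(\sigma^2/2)^q$. To see this, attach to each pair an auxiliary Hilbert space with basis $\{e_0\}\cup\{e_p\}$. Replace the first factor of the pair by $\sum_pB_p\otimes e_{0p}$ and the second by $\sum_pB_p\otimes e_{p0}$, with $B_p^*$ instead of $B_p$ at even positions. These $2q$ operators have norm $\sigma/\sqrt2$, and $W$ is a corner of their product.

The covariance of $G^\pm_{ij}$ and $G^\pm_{kl}$ is $(\delta_{ik}\delta_{jl}\pm\delta_{il}\delta_{jk})/N$. So each Gaussian weight is bounded in modulus by the weight in which all the signs are $+$. The latter weights add up over $\pi$ to $\E\tr(G^+)^{2q}$. Therefore
$$\E_g\|X\|_\infty^{2q}\le3N\sigma^{2q}\,\E\tr(G^+)^{2q}\le3N^2\sigma^{2q}\,\E\|G^+\|_\infty^{2q}.$$
The matrix $G^+$ is a GOE matrix with off-diagonal variance $1/N$. By concentration, the $L_{2q}$-norm of $\|G^+\|_\infty$ is at most $2+o(1)+C\sqrt{q/N}$. Taking $q=\lceil\sqrt N\rceil$ gives \eqref{ht}.
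\end{proof}

The proof depends on the numerical value of $\kappa$ and on the singular value decomposition. It does not decide whether the exact identity \eqref{main} also holds:

-- for tensors of order $d\ge4$;

-- for tensors whose three dimensions are in arbitrary fixed proportions;

-- for products of three or more independent tensors.

\end{document}
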